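\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}

\title{Bargaining Power and Dynamics\\ in Random Exchange Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Nash bargaining between $n$ buyers and $n$ sellers, where each buyer--seller pair can trade for a unit surplus independently with probability $c/n$, and establish a phase transition at mean degree $c=e$. For every $c\neq e$ we determine the limit distribution of profits in all balanced outcomes. For $c<e$ the two sides receive asymptotically equal shares of the surplus. For $c>e$ one side receives an explicit larger share (about $94\%$ for $c=4$), and each side is the winner with probability tending to $1/2$. We also show that, with high probability and for every maximum matching, the damped edge-balanced dynamics has convergence time $\Theta(\log^2 n)$ if $c\neq e$, and at least $n^{2/3}/(\log n)^{O(1)}$ if $c=e$.
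\end{abstract}

\section{Introduction}
\label{sec:intro}

In an exchange network, players bargain over the surplus of pairwise trades, and each player may trade with at most one neighbor. The theory of such networks has two aims. One is to predict from the network how much each player earns. The other is to explain how players who observe only their neighbors arrive at these earnings.

The standard prediction is the balanced outcome \cite{R84,CY92,KT08}, in which every trading pair applies Nash's solution \cite{N50} with outside options set by the rest of the network. Azar et al.\ \cite{ABCDP09} proved that repeated local renegotiation, the \emph{edge-balanced dynamics}, reaches such an outcome whenever one exists. Draief and Vojnovi\'c \cite{DV12} analyzed this dynamics with unit weights on paths, cycles, blossoms and bicycles, the pieces from which balanced outcomes are built, and found quadratic convergence times. They asked how these pieces interact in a larger network, and how a player's position determines her bargaining power.

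In this paper, we take up both questions for the basic model of a large sparse market: a random bipartite graph with $n$ players on each side, unit weights and constant mean degree $c$. There are three regimes.
\begin{itemize}
\item For $c<e$, buyers and sellers have the same deterministic limit distribution of profits (Theorem~\ref{thm:power}). The convergence time is $\Theta(\log^2n)$ (Theorem~\ref{thm:fast}).
\item For $c>e$, the symmetry between the sides breaks. In every balanced outcome one side takes a fixed share larger than one half, and which side does so is asymptotically a fair coin toss (Theorem~\ref{thm:power}). The convergence time is still $\Theta(\log^2n)$ (Theorem~\ref{thm:fast}).
\item For $c=e$, the convergence time is at least $n^{2/3}$ up to logarithmic factors (Theorem~\ref{thm:critical}). At this point we prove neither a matching upper bound nor a limit law for profits.
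\end{itemize}
The time bounds hold with high probability, for any fixed damping parameter in $(0,1)$, simultaneously for all maximum matchings. Thus local bargaining takes polylogarithmic time at every constant mean degree except one.

\subsection{Outline of the Paper}
Section~\ref{sec:sys} describes the model and the known facts that we use. Section~\ref{sec:main} treats bargaining power and then the convergence time on a fixed network, on non-critical networks and on critical networks. Section~\ref{sec:related} reviews related work and Section~\ref{sec:conc} concludes. Two lemmas are proved in the Appendix.

\section{System and Assumptions}
\label{sec:sys}

\subsection{Nash Bargaining Outcomes}

Let $G$ be a bipartite graph of buyers and sellers. An outcome consists of a matching $M$ and a division of one unit on each edge of $M$; unmatched players earn $0$. It is \emph{stable} if any two adjacent players together earn at least $1$, which forces $M$ to be a maximum matching. The outside option of a player is the largest value of one minus the profit of a neighbor other than her partner, and is $0$ if there is no such neighbor. A stable outcome is \emph{balanced} if any two partners exceed their outside options by the same amount.

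Fix a maximum matching $M$. Let $H$ be the digraph whose \emph{nodes} are the edges of $M$, with an arc $u\to v$ if $u\neq v$ and the buyer of $u$ is adjacent to the seller of $v$. Let $x_v\in[0,1]$ be the profit of the buyer of $v$. We also regard an unmatched buyer as a node of fixed value $0$ with only outgoing arcs, and an unmatched seller as a node of fixed value $1$ with only incoming arcs. For $v\in M$, put
$$
F(x)_v=\frac12\Big(\max_{v\to w}x_w+\min_{u\to v}x_u\Big),\qquad \max\emptyset=0,\quad\min\emptyset=1.
$$
Stability means $x_u\geq x_v$ for every arc $u\to v$, and balance means in addition $F(x)=x$.

The balanced profit vectors do not depend on $M$. Indeed, by complementary slackness a stable vector is an outcome on every maximum matching, and the ends of an edge that lies in some but not all maximum matchings earn exactly their outside options.

\subsection{Dulmage--Mendelsohn Decomposition}
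\label{sec:DM}

Let $V_0\subseteq M$ consist of the nodes reachable from an unmatched buyer, and $V_1\subseteq M$ of those from which an unmatched seller is reachable. The \emph{depth} of such a node is the length of a shortest path of this kind. The remaining $N$ nodes of $M$ induce a digraph $H_*$, and we call their players \emph{weak}. A player is \emph{exposable} if some maximum matching misses her.

The following facts are standard \cite{LP86}. The sets $V_0$ and $V_1$ are disjoint. The exposable buyers are the unmatched ones and the buyers of $V_0$, and likewise for sellers and $V_1$. The set of weak players, its partition into strong components of $H_*$, and the arcs between components do not depend on $M$. If $d_B$ and $d_S$ count the exposable buyers and sellers, and $\nu=|M|$, then
\begin{equation}
d_B+d_S+N=|V(G)|-\nu .
\label{equ:count}
\end{equation}
Adding a seller cannot increase $d_B$ or decrease $d_S$ \cite{S62}.

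A stable $x$ equals $0$ on $V_0$ and $1$ on $V_1$. Given these values, $F$ acts on $H_*$ as if there were no other nodes. It preserves stability, since $F(x)_u\geq(x_u+x_v)/2\geq F(x)_v$ for $u\to v$. We call a node or a strong component of $H_*$ \emph{cyclic} if it meets a directed cycle. If $x$ is stable, then $F(x)_v=x_v$ at every cyclic node.

At a fixed point, define the \emph{slack} $\sigma_v=x_v-\max_{v\to w}x_w=\min_{u\to v}x_u-x_v$. If $w$ attains the maximum, then $\sigma_w\leq x_v-x_w=\sigma_v$. Hence:
\begin{itemize}
\item[(S)] Along a walk from $v$ that follows maximizers, the value drops by at most $\sigma_v$ per step. This includes a last step to the value $0$ from a node without outgoing arcs. The same holds for the rise along minimizers, with a last step to the value $1$.
\end{itemize}

\subsection{Random Networks}
\label{sec:random}

Fix $c>0$ and let $p=c/n$. The graph $G(n_1,n_2)$ has $n_1$ buyers and $n_2$ sellers, each pair being adjacent independently with probability $p$. Our network is $G_n=G(n,n)$. We write whp for ``with probability tending to $1$''.

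Let $f(q)=e^{-cq}$ and $g=f\circ f$. Let $q_-\leq q_+$ be the smallest and largest fixed points of $g$, which $f$ exchanges, and put
$$
\theta=c^2q_-q_+=g'(q_\pm).
$$
The equation $g(q)=q$ reads $cq+\log\log(1/q)=\log c$, and its left side has derivative $c-1/(q\log(1/q))$. This gives the following cases, known since \cite{KS81}.
\begin{itemize}
\item For $c<e$ we have $q_-=q_+<1/c$, so $\theta<1$.
\item For $c=e$ we have $q_\pm=1/e$ and $|g(q)-q|=\Omega(|q-1/e|^3)$ on $[0,2]$.
\item For $c>e$ there are three fixed points, and $g(q)-q$ has signs $+,-,+,-$. The logarithmic mean of $cq_-$ and $cq_+$ is $1$, so again $\theta<1$.
\end{itemize}

We use two further tools. The first is \emph{Poissonization}. For $n_1,n_2\sim n$, the expectation in $G(n_1,n_2)$ of a nonnegative variable that ignores isolated sellers is at most a constant times its expectation with a Poisson$(n_2)$ number of sellers. Indeed, with $\rho=(1-p)^{n_1}$, the two laws of the number of non-isolated sellers have ratio at most
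$$
\max_j\P({\rm Poisson}(n_2\rho)=j)\big/\P({\rm Poisson}(n_2)=n_2)=O(1).
$$

The second is a theorem of Bordenave, Lelarge and Salez \cite{BLS13}. Suppose that finite graphs converge locally to a unimodular Galton--Watson tree whose degree has finite positive mean and generating function $\phi$. Then the fraction of vertices missed by a maximum matching tends to
\begin{equation}
\max_{0\leq t\leq1}\Lambda_\phi(t),\qquad
\Lambda_\phi(t)=t\phi'(1-t)+\phi(1-t)+\phi\Big(1-\frac{\phi'(1-t)}{\phi'(1)}\Big)-1.
\label{equ:BLS}
\end{equation}
We also use the standard local limits of sparse random graphs and of random graphs with given degrees \cite{H24}.

\subsection{Convergence}

For fixed $0<\alpha<1$, the edge-balanced dynamics in the form used in \cite{DV12} is
$$
x(t+1)=(1-\alpha)x(t)+\alpha F(x(t)),\qquad x(0)\in[0,1]^M.
$$
The map $F$ is monotone and nonexpansive in the maximum norm $\|\cdot\|$. Thus $x(t)$ converges to a fixed point $x(\infty)$ \cite{I76}, which is a balanced outcome \cite{ABCDP09}. Following \cite{DV12}, the \emph{convergence time} $T$ is the infimum of all $\tau$ for which there is a $C$ with $\|x(t)-x(\infty)\|\leq Ce^{-t/\tau}$ for all $t$ and $x(0)$. Our bounds also control the prefactor. Implicit constants may depend on $c$ and $\alpha$.

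\section{Outcomes and Dynamics for Random Networks}
\label{sec:main}

\subsection{Bargaining Power}

Let $\mathcal T_\theta$ be the random rooted tree in which each node has a Poisson$(\theta)$ number of children joined by outgoing arcs and, independently, a Poisson$(\theta)$ number joined by incoming arcs.

\begin{lemma}
\label{lem:tree}
For $\theta<1$, almost surely $F$ has a unique fixed point on $\mathcal T_\theta$ with values in $[0,1]$. The law $\mu_0$ of its value at the root is carried by $(0,1)$ and is symmetric about $1/2$.
\end{lemma}

The proof is in Section~\ref{sec:apptree}. For $c\neq e$, define the probability measures
$$
\mu_\pm=q_\mp\,\delta_0+\frac\theta c\,\mu_0+\Big(1-q_\mp-\frac\theta c\Big)\delta_1 .
$$

\begin{theorem}
\label{thm:power}
Let $c\neq e$. The following statements hold whp, uniformly over all balanced outcomes of $G_n$, with distances measured in the L\'evy metric.
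\begin{enumerate}
\item If $c<e$, the empirical distributions of the buyers' profits and of the sellers' profits are both within $o(1)$ of $\mu_+=\mu_-$.
\item If $c>e$, the distribution is within $o(1)$ of $\mu_+$ for the side with fewer exposable players, and of $\mu_-$ for the other side. The first side consists of the buyers with probability tending to $1/2$. Its share of the total profit is
$$
\frac12+\frac{q_+-q_-}{2\,(2-q_+-q_--cq_+q_-)}+o(1).
$$
\end{enumerate}
\end{theorem}

{\bf Observations}. Although the model treats the two sides alike, the winning side takes about $78\%$ of the total for $c=3$ and about $94\%$ for $c=4$. The fraction of players who earn neither $0$ nor $1$ in the limit law is $\theta/c$.

The theorem rests on two lemmas. The first relates $d_B$, $d_S$ and $N$. Let $\Pi_i(d)=\P({\rm Bin}(d,p)=i)$. Put $n_\pm=n\pm\lceil\sqrt n\log n\rceil$, and let $\omega=O(n)$ be the increase of $\E(d_S-d_B)$ from $G(n,n_-)$ to $G(n,n_+)$.

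\begin{lemma}
\label{lem:cavity}
For every $c>0$, in $G_n$,
$$
\E\big(d_S-n\Pi_0(d_B)\big)^2+\E\big(N-n\Pi_1(d_B)\big)^2=O(n+\omega\sqrt n).
$$
\end{lemma}

\begin{proof}
Let $s$ be the last seller, and mark quantities of $G'=G_n-s$ by a prime. Put
$$
\Delta=1+(d_B'-d_B)+(d_S-d_S'),
$$
where both differences are nonnegative. The variable $\E(\Delta\mid G')$ ignores isolated sellers. By Poissonization, $\E\Delta$ is at most a constant times its average over a Poisson$(n-1)$ number $j$ of sellers in $G'$. Each $j$ has probability $O(n^{-1/2})$, the terms with $n_-\leq j<n_+$ telescope, and the others are negligible. Hence
$$
\E\Delta=O(1+\omega/\sqrt n).
$$

Let $I_0$ and $I_1$ indicate that $s$ is exposable and that $s$ is weak. The seller $s$ is exposable exactly when she has no neighbor that is exposable in $G'$. Thus
\begin{equation}
\E(I_0\mid G')=\Pi_0(d_B').
\label{equ:I0}
\end{equation}
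If she has exactly one such neighbor, the edge between them lies in every maximum matching of $G_n$, so $s$ is weak. If she has two neighbors missed by the same maximum matching of $G'$, then she is adjacent to an exposable buyer of $G_n$ and is not weak. Therefore $0\leq\E(I_1\mid G')-\Pi_1(d_B')\leq p^2Q$, where $Q$ counts the ordered pairs $(b,b_1)$ of exposable buyers of $G'$ such that no maximum matching misses both.

With probability $\Omega(1/n)$, the only neighbor of $s$ is a given buyer $b$. In that case every $b_1$ paired with $b$ ceases to be exposable. So $Q=O(n)\E(\Delta\mid G')$, and for $i=0,1$,
$$
|\E(I_i\mid G')-\Pi_i(d_B')|=O(1/n)\,\E(\Delta\mid G').
$$

Put $W_0=d_S-n\Pi_0(d_B)$ and $W_1=N-n\Pi_1(d_B)$. The functions $\Pi_i$ are $O(1/n)$-Lipschitz, so (\ref{equ:count}) gives $|W_i-W_i'|=O(\Delta)$. Also $|W_i'|=O(n)$. Since the sellers are exchangeable,
\begin{align*}
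\E W_i^2&=n\,\E\big[(I_i-\Pi_i(d_B))W_i\big]\\
&=n\,\E\big[(I_i-\Pi_i(d_B'))W_i'\big]+O(n\E\Delta)=O(n\E\Delta).\qedhere
\end{align*}
\end{proof}

The second lemma describes the weak players. Let $D$ be the random digraph on $N$ nodes in which each arc is present independently with probability $p$. Let $k(D)$ be its number of cyclic components.

\begin{lemma}
\label{lem:weak}
Condition on the set of weak players, and let $M$ be a uniformly random perfect matching on them. Then, for every set $\mathcal E$ of digraphs,
$$
\P(H_*\in\mathcal E)\leq\E\big[2^{-k(D)}1_{D\in\mathcal E}\big]\big/\,\P(D\mbox{ is acyclic}).
$$
The denominator is bounded away from $0$ if $Np\leq\theta_1$ for a constant $\theta_1<1$.
\end{lemma}

\begin{proof}
Alternating paths from unmatched players never visit weak players. We may thus replace the graph on the weak players by any graph with a perfect matching without changing who is weak. So this graph is $G(N,N)$ conditioned to have a perfect matching. Label the nodes of $H_*$ by their buyers. The law of $H_*$ is then that of $D$, reweighted by the inverse of the number of perfect matchings. This number is at least $2^{k(D)}$, and equals $1$ if $D$ is acyclic. Finally, Harris's inequality gives $\P(D\mbox{ is acyclic})\geq\prod_{j\geq2}(1-p^j)^{N^j}$.
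\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Let $z=d_B/n$. By Lemma~\ref{lem:cavity} and its mirror image, whp
$$
d_S/n=f(z)+o(1),\qquad N/n=czf(z)+o(1),\qquad z=g(z)+o(1).
$$
By (\ref{equ:count}), we get $1-\nu/n=\Lambda(z)+o(1)$, where $\Lambda(t)=ctf(t)+f(t)+g(t)-1$. This is the function (\ref{equ:BLS}) for Poisson$(c)$ degrees, so $z$ is within $o(1)$ of a maximizer of $\Lambda$. Now $\Lambda'(t)=c^2f(t)(g(t)-t)$ and $\Lambda(q_-)=\Lambda(q_+)$, so the maximizers are $q_-$ and $q_+$. Hence whp $(d_B,d_S)/n$ is within $o(1)$ of $(q_-,q_+)$ or of $(q_+,q_-)$, and
\begin{equation}
Np=\theta+o(1).
\label{equ:theta}
\end{equation}
For $c>e$, the two alternatives are equally likely by symmetry.

Exposable players earn $0$, and players who are neither exposable nor weak earn $1$. On $H_*$, every balanced $x$ satisfies $F^t(\mathbf 0)\leq x\leq F^t(\mathbf 1)$. These bounds at a node depend only on its neighborhood of radius $t$. By (\ref{equ:theta}) and Lemma~\ref{lem:weak}, $H_*$ converges locally in probability to $\mathcal T_\theta$, because $D$ does. On $\mathcal T_\theta$ the two bounds converge monotonically to fixed points as $t\to\infty$, and these coincide by Lemma~\ref{lem:tree}. The profits of weak buyers therefore have limit law $\mu_0$. The same holds for weak sellers, as $\mu_0$ is symmetric. The share follows by taking means.
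\end{proof}

\subsection{Dynamics on a Fixed Network}

The next two propositions are deterministic. They bound the convergence time through lengths of paths in $H$, independently of the number of players.

\begin{proposition}
\label{pro:upper}
Let $L\geq1$. Suppose that all depths in $V_0$ and $V_1$ are at most $L$, that every simple directed path of $H_*$ has at most $L$ nodes, and that no directed path of $H_*$ joins two different cyclic components. Then, with $\beta=\min(\alpha,1-\alpha)$ and an absolute constant $C$,
$$
\|x(t)-x(\infty)\|\leq CL\,e^{-\beta t/(CL^2)}\quad\mbox{for all $t$ and $x(0)$.}
$$
\end{proposition}

\begin{proof}
We run three stages of $s$ steps. After each we change the state by at most
$$
\epsilon_s=(L+2)\exp\big(-\beta s/(8(L+2)^2)\big),
$$
and we end at a fixed point. By nonexpansiveness, the true trajectory stays within $3\epsilon_s$ of that point from time $3s$ on, which proves the claim. In each stage we count time from $0$.

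Let $a(j)=j(2L+4-j)$, which increases on $[0,L+2]$ to the value $(L+2)^2$. Let $\kappa_t=(1-\beta/(L+2)^2)^t/a(1)$.

{\bf Stage 1}: $V_0$ and $V_1$. We claim that $x_v(t)\leq\kappa_ta(j)$ if $v\in V_0$ has depth $j$. This holds at $t=0$. The node $v$ has an in-neighbor of depth $j-1$, and its out-neighbors lie in $V_0$ and have depth at most $j+1$. So the claim at time $t$ gives $F(x(t))_v\leq\kappa_t(a(j)-1)$, and hence the claim at time $t+1$. The set $V_1$ is symmetric. At the end of the stage we set $x=0$ on $V_0$ and $x=1$ on $V_1$. From now on we work in $H_*$.

{\bf Stage 2}: stability. We claim that $\delta=x_v-x_u\leq\kappa_ta(j)$ whenever the directed distance from $u$ to $v$ is $j$. Again this holds at $t=0$. Let $w$ be a maximizing out-neighbor of $v$, or $v$ itself if there is none. Let $z$ be a minimizing in-neighbor of $u$, or $u$ itself. Let $u_1$ follow $u$, and $v_1$ precede $v$, on a shortest path. Then
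$$
\delta_F:=F(x)_v-F(x)_u\leq\tfrac12(x_w-x_z)+\tfrac12(x_{v_1}-x_{u_1}).
$$
For $j\geq2$ this is at most $\frac12\kappa_t(a(j+2)+a(j-2))=\kappa_t(a(j)-4)$. For $j=1$ we have $v_1=u$ and $u_1=v$, which gives both $\delta_F+\delta/2\leq\kappa_ta(3)/2$ and $\delta_F\leq\kappa_ta(1)$. The new difference is then
$$
\beta(\delta_F+\delta/2)+(\alpha-\beta)\delta_F+(1-\alpha-\beta/2)\delta\leq\kappa_t(a(1)-3\beta).
$$
This proves the claim by induction. At the end of the stage we replace $x_v$ by the largest value at a node reachable from $v$, including $v$. The result is stable.

{\bf Stage 3}: balance. The state now remains stable, and the values at cyclic nodes do not change. By Brouwer's theorem there is a stable fixed point $x^*$ with the same values at cyclic nodes. Let $\sigma$ denote its slacks, and put $\psi(y)=\sqrt{y(1-y)}$.

Let $v$ be a non-cyclic node. Follow the two walks of (S), stopping at cyclic nodes. They end at values $y_0\leq x_v^*\leq y_1$ within $L\sigma_v$ of $x_v^*$. Stability gives $x_v\in[y_0,y_1]$, and the hypothesis on cyclic components gives $y_0=0$ or $y_1=1$. Since $\sigma_v\leq\min(x_v^*,1-x_v^*)$, we obtain
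$$
|x_v-x_v^*|\leq L\psi(x_v^*),\qquad \sigma_v\geq\psi(x_v^*)^2/L.
$$
The function $\psi''=-1/(4\psi^3)$ is concave, so the second inequality yields
$$
\tfrac12\big(\psi(x_v^*-\sigma_v)+\psi(x_v^*+\sigma_v)\big)\leq\big(1-1/(8L^2)\big)\psi(x_v^*).
$$
For $\kappa\geq0$, the function $\varphi(y)=\min(1,y+\kappa\psi(y))$ is nondecreasing and fixes $0$ and $1$. Hence $F(\varphi(x^*))_v=\frac12(\varphi(x_v^*-\sigma_v)+\varphi(x_v^*+\sigma_v))$. Induction gives
$$
x_v(t)\leq x_v^*+L\big(1-\alpha/(8L^2)\big)^t\psi(x_v^*).
$$
The lower bound is symmetric. At the end of the stage we replace the state by $x^*$.
\end{proof}

\begin{proposition}
\label{pro:lower}
Suppose that $H_*$ has $k$ cyclic components and that, after contracting them, a longest directed path has $h$ nodes, where $h+1\geq3(k+1)$. Then there is an $x(0)$ such that, for all $t$,
$$
\|x(t)-x(\infty)\|\geq\frac1{8(k+1)}\exp\Big(-\frac{\alpha\pi^2(k+1)^2}{(h+1)^2}\,t\Big).
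$$
\end{proposition}

\begin{proof}
In the contracted digraph, let $i(v)$ be the largest number of nodes on a path starting at $v$, and let $h+1-j(v)$ be the largest number on a path ending at $v$. Then $i(v)\leq j(v)$, with equality on a longest path. The values of $i$ at cyclic nodes cut $[0,h+1]$ into at most $k+1$ intervals. Let $[i_0,i_0+m]$ be the longest, so that $m\geq(h+1)/(k+1)\geq3$.

Put $z(i)=\sin(\pi(i-i_0)/m)$ on this interval and $z(i)=0$ elsewhere, and define
$$
\Phi_t(i)=\frac{i+\frac m{2\pi}\rho^tz(i)}{h+1},\qquad\rho=1-\alpha+\alpha\cos(\pi/m).
$$
Each $\Phi_t$ is increasing. Start from the stable state with $x_v(0)=\Phi_0(i(v))$ on $H_*$. Cyclic nodes keep the value $i(v)/(h+1)$. We claim that, with $y_v=j(v)/(h+1)$,
$$
\Phi_t(i(v))\leq x_v(t)\leq y_v+\big(1-\alpha/(h+1)^2\big)^t\,y_v(1-y_v).
$$
This holds at $t=0$, because $\frac m{2\pi}z(i)\leq\frac12\min(i,h+1-i)$ and the upper bound increases with $y_v$. Suppose it holds at time $t$, and let $v$ be non-cyclic. Then $F(x(t))_v$ is at least the average of $\Phi_t$ at $i(v)\pm1$, and at most the average of the upper bound at $j(v)\pm1$. Since $z(i-1)+z(i+1)\geq2\cos(\pi/m)z(i)$, the claim follows at time $t+1$.

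On a longest path, therefore, $x_v(\infty)=i(v)/(h+1)$. Some node of this path has $z(i(v))\geq\sqrt3/2$. Finally, $\rho\geq e^{-\alpha\pi^2/m^2}$.
\end{proof}

\subsection{Non-Critical Networks}
\label{sec:fast}

\begin{theorem}
\label{thm:fast}
Let $c\neq e$ and $0<\alpha<1$. There is a constant $C$ such that whp, for every maximum matching of $G_n$:
\begin{enumerate}
\item for every $x(0)$ and every $t$, $\ \|x(t)-x(\infty)\|\leq C(\log n)\,e^{-t/(C\log^2n)}$;
\item for some $x(0)$ and every $t$, $\ \|x(t)-x(\infty)\|\geq\frac18e^{-Ct/\log^2n}$.
\end{enumerate}
In particular, $T=\Theta(\log^2n)$.
\end{theorem}

The main task is to bound the depths for all maximum matchings at once. We do this with a one-sided form of Karp--Sipser leaf removal.

An unsecured buyer becomes \emph{secured} in round $k+1$ if some seller is adjacent to her and otherwise only to buyers secured in the first $k$ rounds. We choose one such seller as her \emph{witness}. Distinct buyers have distinct witnesses. Let $I_B$ be the set of buyers who are eventually secured. A separate run with the roles exchanged defines a set $I_S$ of sellers. The \emph{core} $K$ is the graph $G-I_B-I_S$ without its isolated vertices. Its minimum degree is at least $2$.

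No secured player is exposable. Indeed, a seller adjacent to one exposable buyer is adjacent to a second one, her partner in a maximum matching that misses the first. So an earliest secured exposable buyer could have no witness.

\begin{lemma}
\label{lem:explore}
Take $n_1$ buyers and a Poisson$(n_2)$ number of sellers. Let $r_k$ be the number of unsecured buyers after $k$ rounds. This sequence is distributed as $r_0=n_1$, $r_{k+1}=Y(r_k)$, where
$$
Y(r)=\#\{i\leq n_1:\xi_i\leq\Gamma(r)\},\qquad\Gamma(r)=\exp\big(-n_2p(1-p)^{r-1}\big),
$$
and the $\xi_i$ are independent and uniform on $[0,1]$. Given the process, the sellers with at least two neighbors outside $I_B$ keep their original Poisson law.
\end{lemma}

\begin{proof}
The numbers of sellers with given neighborhoods are independent Poisson variables. Round $k+1$ inspects only neighborhoods that contain exactly one unsecured buyer. Those in which this is a given buyer have total mean $n_2p(1-p)^{r_k-1}$, and the ones among them inspected earlier were found empty. So the unsecured buyers stay unsecured independently with probability $\Gamma(r_k)/\Gamma(r_{k-1})$, or $\Gamma(r_0)$ in the first round. The iteration of $Y$ has the same transitions. Neighborhoods with two buyers outside $I_B$ are never inspected.
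\end{proof}

A \emph{buyer tree} is a rooted tree on distinct buyers outside $I_B$, in which each buyer with children is assigned her own seller, adjacent to her and to these children. A buyer of the tree is \emph{plain} if she has exactly one child and her seller has exactly two neighbors outside $I_B$.

\begin{lemma}
\label{lem:peel}
For $c\neq e$ there are $C,\eta>0$ such that the following hold whp, as do their mirror images for sellers.
\begin{enumerate}
\item For fixed $k$, $r_k=g^k(1)n+o(n)$. The final value is $r_\infty=q_+n+o(n)$, and it is reached within $C\log n$ rounds.
\item Every buyer tree with $m\geq C\log n$ buyers has more than $\eta m$ buyers that are not plain.
\end{enumerate}
\end{lemma}

\begin{proof}
We may Poissonize. Whp $Y(r)=g(r/n)n+o(n)$ uniformly in $r$. The iterates $g^k(1)$ decrease to $q_+$, we have $g(q)>q$ just below $q_+$, and $Y$ is monotone. This gives both limits.

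For $r>r'$ in a small fixed neighborhood of $q_+n$ on the scale $n$, the difference $Y(r)-Y(r')$ is binomial with mean at most $\theta_1(r-r')$, where $\theta<\theta_1<1$. Fix $\theta_2\in(\theta_1,1)$. By Chernoff's bound, whp $Y(r)-Y(r')\leq\theta_2(r-r')$ for all such pairs with $r-r'\geq C'\log n$. Take $r'=r_\infty$. After $O(1)$ rounds, $r_k-r_\infty$ shrinks geometrically until it is below $C'\log n$. It then drops by at least one per round.

For item~2, condition on $I_B$. There are at most $4^u\binom mu$ plane trees of size $m$ with $u$ vertices designated as non-plain. Each is realized on average at most $n\theta_1^{m-u}\max(1,c)^{2u}$ times. Indeed, a plain buyer contributes a factor $r_\infty np^2(1-p)^{r_\infty-2}=\theta+o(1)$, and any other buyer with $j\geq1$ children contributes at most $c^{j+1}$. The sum over $m\geq C\log n$ and $u\leq\eta m$ tends to $0$ if $\eta$ is small and $C$ is large.
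\end{proof}

For $c>e$ the core has linear size, and each of its sides is a nearly minimum vertex cover. The next lemma says that there are essentially no others. It is proved in Section~\ref{sec:appcore}.

\begin{lemma}
\label{lem:core}
If $c<e$, then whp $|V(K)|=o(n)$. If $c>e$, then for every $\epsilon>0$ there is a $\zeta>0$ such that whp every vertex cover of $K$ with at least $\epsilon n$ buyers and at least $\epsilon n$ sellers has more than $|V(K)|/2+\zeta n$ vertices.
\end{lemma}

\begin{lemma}
\label{lem:depth}
For $c\neq e$, whp all depths in $V_0$ and $V_1$ are $O(\log n)$, for every maximum matching.
\end{lemma}

\begin{proof}
By symmetry we consider $V_0$. Give a buyer the depth of her node, with depth $0$ if she is unmatched and $\infty$ if she is not exposable. Let $\ell=O(\log n)$ be the number of rounds needed to secure $I_S$.

{\bf Step 1}: long paths run through the core. A buyer who is matched to $s\in I_S$ and is not the witness of $s$ has depth at most the round in which $s$ was secured. This follows by induction: the witness of $s$ is either unmatched, or matched to a seller secured earlier, of whom she is not the witness. Witnesses lie outside $K$. Consequently:
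\begin{itemize}
\item[(a)] every buyer of $K$ of depth greater than $\ell$ is matched within $K$.
\end{itemize}
A neighbor of an exposable buyer is matched to an exposable buyer, who is not secured. Hence also:
\begin{itemize}
\item[(b)] every seller of $K$ adjacent to an exposable buyer is matched within $K$.
\end{itemize}

Let $v_1\to\cdots\to v_d$ be a path in which $v_i$ has depth $i$. For $i>\ell$, either $v_i$ is an edge of $K$, or it joins a secured seller to her witness. In the second case the seller of $v_{i+1}$ was secured earlier, so $v_{i+1}$ is of the second kind too. Thus $v_i$ is an edge of $K$ for $\ell<i\leq d-\ell$.

{\bf Step 2}: small balls grow. Put $\gamma=\min(\eta,1)/10$. By the usual first moment bound, there is an $\epsilon>0$ such that whp any $m\leq3\epsilon n$ vertices of $G_n$ span at most $(1+\gamma)m$ edges.

Let $Q_j$ be the set of edges of $M\cap K$ from which $v_{d-\ell}$ can be reached within $K$ by at most $j$ arcs. Consider $j<d-2\ell-1$. Then $|Q_j|>j$, and by (a) all neighbors in $K$ of the sellers of $Q_j$ are buyers of $Q_{j+1}$. Suppose that
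$$
C\log n\leq|Q_j|\leq\epsilon n\quad\mbox{and}\quad|Q_{j+1}|\leq(1+\gamma)|Q_j|.
$$
The sellers of $Q_j$ then have total degree at most $(2+4\gamma)|Q_j|$ in $K$. So at most $4\gamma|Q_j|$ of them have degree above $2$, and at most $(1+4\gamma)|Q_j|$ arcs within $K$ end in $Q_j$. A breadth-first tree of $Q_{j+1}$ is a buyer tree, and it uses all but at most $4\gamma|Q_j|+1$ of these arcs. It therefore has at most $9\gamma|Q_j|+1$ non-plain buyers, contrary to Lemma~\ref{lem:peel}.

Hence there is a $J=O(\log n)$ such that $|Q_J|\geq\epsilon n$ whenever $d>2\ell+J+1$. The mirror argument, with (b) in place of (a), shows that at least $\epsilon n$ edges of $M\cap K$ can then be reached from $v_{\ell+1}$ by at most $J$ arcs. For $c<e$ this contradicts Lemma~\ref{lem:core}, and we are done.

{\bf Step 3}: large balls are close. Let $c>e$ and suppose that $d>2\ell+2J+1/\zeta+2$. There is an $i$ with $\ell+1+J\leq i<d-\ell-J$ such that at most $\zeta n$ buyers have depth $i+1$. Let $U$ consist of the buyers of $K$ of depth greater than $i$, together with the neighbors in $K$ of the other buyers of $K$. This is a vertex cover of $K$. By Step~2 it contains at least $\epsilon n$ buyers and at least $\epsilon n$ sellers.

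By (a) and (b), every vertex of $U$ is matched within $K$. An edge of $M$ has both ends in $U$ only if its depth is $i+1$. So $|U|\leq|V(K)|/2+\zeta n$, contrary to Lemma~\ref{lem:core}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Suppose that $Np\leq\theta_1<1$. In $D$, the expected number of directed paths with $j$ arcs is at most $N\theta_1^j$, and that of cyclic nodes is $O(1)$. The expected number of pairs of disjoint cycles joined by a directed path is $O(1/N)$.

By (\ref{equ:theta}) and Lemma~\ref{lem:weak}, whp $H_*$ therefore has at most $\log n$ cyclic nodes, no directed path joins two cyclic components, and every directed path meets $O(\log n)$ components. These properties do not depend on $M$. Together with Lemma~\ref{lem:depth}, they allow us to apply Proposition~\ref{pro:upper} with $L=O(\log n)$. This gives item~1.

The expected number of components of $G_n$ that are paths on $2h$ vertices is of order $n(ce^{-c})^{2h}$ for $h=O(\log n)$. By the second moment method, whp there is one with $h=\Omega(\log n)$. Item~2 follows from Proposition~\ref{pro:lower}, applied to this component with $k=0$.
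\end{proof}

\subsection{Critical Networks}

\begin{theorem}
\label{thm:critical}
Let $c=e$ and $0<\alpha<1$. Whp, for every maximum matching of $G_n$, there is an $x(0)$ such that for all $t$,
$$
\|x(t)-x(\infty)\|\geq(\log n)^{-17}\exp\big(-t\,(\log n)^{45}/n^{2/3}\big).
$$
In particular, $T\geq n^{2/3}/(\log n)^{45}$.
\end{theorem}

We have not optimized the logarithmic factors. The cause of the slowdown is that the weak players form a nearly critical random digraph. Put $\delta=n^{-1/3}\log^5n$.

\begin{lemma}
\label{lem:window}
For $c=e$, whp $|Np-1|\leq\delta$.
\end{lemma}

\begin{proof}
Let $n_1$ and $n_2$ be within $2\sqrt n\log n$ of $n$. In Lemma~\ref{lem:explore}, Hoeffding's inequality gives $Y(r)=g(r/n)n+O(\sqrt n\log n)$ for all $r$, except with probability smaller than any power of $n$. We have $Y(r_\infty)=r_\infty$, $d_B\leq r_\infty$ and $|g(q)-q|=\Omega(|q-1/e|^3)$. So in $G(n_1,n_2)$, with a failure probability of the same kind,
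$$
d_B\leq n/e+n^{5/6}\log n,
$$
and likewise for $d_S$. The identity (\ref{equ:I0}) holds for all sizes. With Jensen's inequality it gives, for $n_1=n$ and $n_-\leq n_2\leq n_+$,
$$
\E d_S=n_2\,\E(1-p)^{d_B'}\geq n/e-O(n^{5/6}\log n),
$$
and likewise for $\E d_B$.

It follows that $\omega=O(n^{5/6}\log n)$. By Markov's inequality, it also follows that $z=pd_B$ satisfies $z=1+O(n^{-1/6}\log^2n)$ whp in $G_n$. Lemma~\ref{lem:cavity} now gives, whp,
$$
Np=ze^{1-z}+O(n^{-1/3}\log n)=1+O(n^{-1/3}\log^4n),
$$
since $ze^{1-z}$ has zero derivative at $z=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
Fix $N$ with $|Np-1|\leq\delta$. Remove from $D$, in rounds, all nodes without incoming arcs. A node removed in round $j$ ends a directed path of $j$ non-cyclic nodes, and $D$ is acyclic if all nodes are removed.

Given the past, the surviving nodes have independent in-neighborhoods, each conditioned only to meet the previous set of survivors. As in Lemma~\ref{lem:explore}, the numbers of survivors are thus distributed as $r_0=N$, $r_{j+1}=Z(r_j)$, where $Z(0)=0$ and
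$$
Z(r)=\#\{i\leq N:\xi_i\leq1-(1-p)^{r-1}\}.
$$
Since $\E Z(r)=N(1-e^{-pr})+O(1)$, for $r\leq N$ we have
\begin{equation}
\frac{r^2}{5N}-\delta r-O(1)\leq r-\E Z(r)\leq\frac{r^2}N+\delta r+O(1).
\label{equ:drift}
\end{equation}
Put $R=\lceil10\delta N\rceil$. Chernoff's bound gives
\begin{equation}
\P(Z(r)\geq r)\leq\exp(-\Omega(r^3/N^2))\quad\mbox{for }r\geq R.
\label{equ:chernoff}
\end{equation}

We first bound the denominator in Lemma~\ref{lem:weak}. Let $Z_1(r)=\#\{i:\xi_i\leq pr\}$, so that $Z\leq Z_1$. The event $Z_1(R)=R-1$ has probability $\exp(-O(\delta^2R+\log n))$. Given this event, the ballot theorem shows that $Z_1(r)<r$ for all $1\leq r\leq R$ with probability $1/R$. By (\ref{equ:chernoff}), whp $Z(r)<r$ for all $r\geq R$. The events $\{Z(r)<r\}$ are increasing in the $\xi_i$, so Harris's inequality gives
\begin{equation}
\P(D\mbox{ is acyclic})\geq\exp(-O(\log^{15}n)).
\label{equ:acyclic}
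\end{equation}

Next put $R_1=\lceil n^{2/3}\log^6n\rceil$. By (\ref{equ:drift}), (\ref{equ:chernoff}) and Chernoff's bound, except with probability $\exp(-\Omega(\log^{18}n))$,
$$
Z(r)<r\ \mbox{ for all }r\geq R_1,\qquad r-Z(r)=O(n^{1/3}\log^{12}n)\ \mbox{ for all }r\leq4R_1.
$$
Since $Z$ is monotone, the sequence $r_j$ then visits $[2R_1,4R_1]$. It goes on decreasing for $\Omega(n^{1/3}/\log^6n)$ further rounds before it falls below $R_1$.

By Lemmas~\ref{lem:weak} and~\ref{lem:window} and by (\ref{equ:acyclic}), whp $H_*$ has a directed path of $\Omega(n^{1/3}/\log^6n)$ non-cyclic nodes. The factor $2^{-k(D)}$ in Lemma~\ref{lem:weak} also shows that whp $H_*$ has at most $\log^{16}n$ cyclic components. Neither property depends on $M$, and Proposition~\ref{pro:lower} completes the proof.
\end{proof}

\section{Related Work}
\label{sec:related}

Kleinberg and Tardos \cite{KT08} characterized balanced outcomes and computed them in polynomial time. The use of the matching decomposition to separate players who earn nothing, everything or something in between appears there and, for a strategic model, in Corominas-Bosch \cite{C04}. Kakade et al.\ \cite{KKOPS04} studied price variation in random networks for a Fisher market. Ashlagi, Kanoria and Leshno \cite{AKL17} showed that a slight imbalance decides which side is favored in random markets without transfers. We are not aware of an earlier limit law for balanced outcomes in the present model.

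On convergence, the closest results are those of Draief and Vojnovi\'c \cite{DV12} and of Celis, Devanur and Peres \cite{CDP10}. The latter used random-turn games to obtain a bound quadratic in the longest path of an auxiliary digraph, for a class of unit-weight graphs that excludes alternating cycles. Proposition~\ref{pro:upper} builds on their idea. It allows cycles, and in $V_0$ and $V_1$ it involves only shortest paths. Its second stage adapts the modulus-of-continuity argument of Amir, Nazarov and Peres \cite{ANP25} to digraphs and simultaneous updates. Proposition~\ref{pro:lower} embeds the slowest mode of the path, computed in \cite{DV12}, in a general network. Bayati et al.\ \cite{BBCKM15} analyzed a different dynamics, which also finds the matching. It reaches an approximate fixed point in time independent of the network size, whereas our bounds concern the distance to an exact outcome.

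The threshold $e$ goes back to Karp and Sipser \cite{KS81}. Jia et al.\ \cite{JLCPSB13} found, by simulation and mean-field analysis, that the number of exposable vertices becomes bimodal above it. Coja-Oghlan et al.\ \cite{CCKLR22} proved the analogous two-point limit for the frozen variables of a random linear system over $\mathbb F_2$, and Glasgow et al.\ \cite{GKSS23} determined the exact rank of sparse random graphs from the Karp--Sipser core. These works anticipate the two possible values of $(d_B,d_S)/n$ in our proof of Theorem~\ref{thm:power}. Lemma~\ref{lem:cavity} is a quantitative form of the usual cavity argument. Lemma~\ref{lem:explore} describes the process of Darling and Norris \cite{DN05} through independent thresholds, as is done for bootstrap percolation in \cite{JLTV12}. Bast et al.\ \cite{BMST06} proved logarithmic bounds for shortest augmenting paths when the mean degree exceeds a sufficiently large constant. Lemma~\ref{lem:depth} concerns the related depths in maximum matchings and holds for every $c\neq e$.

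\section{Conclusion}
\label{sec:conc}

We showed that in a symmetric random market with unit weights, the mean degree $e$ governs both the outcome and the speed of bargaining. Below it the two sides do equally well, and above it one side dominates. The convergence time is of order $\log^2n$ on either side of the threshold and is at least polynomial at the threshold.

Two questions remain at $c=e$: whether the exponent $2/3$ is sharp, as we expect, and whether Lemma~\ref{lem:tree} holds for $\theta=1$. It would also be of interest to treat markets with unequal sides and other degree distributions.

\section{Appendix}

\subsection{Uniqueness on the Limit Tree}
\label{sec:apptree}

We prove Lemma~\ref{lem:tree}. The iterates $F^t(\mathbf 0)$ and $F^t(\mathbf 1)$ converge to the smallest fixed point $x$ and the largest fixed point $y$. Let $\sigma$ denote the slacks of $x$, and let $\ell_v$ be the largest number of nodes on a directed path through $v$. As $\theta<1$, every $\ell_v$ is almost surely finite. By (S),
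$$
\sigma_v\geq1/(\ell_v+1).
$$
In particular, $0<x_v<1$.

Suppose that $x\neq y$. For $0<\kappa\leq1$, the function $\varphi(z)=z+\kappa z(1-z)$ is increasing. Choose $\kappa$ so small that $\Delta_v=y_v-\varphi(x_v)$ is positive at some node $v$. Let $w$ be an out-neighbor of $v$ maximizing $y$, and $u$ an in-neighbor minimizing $x$. For a missing neighbor use the default value, so that its $\Delta$ is $0$. Then
$$
y_v\leq\tfrac12(y_w+y_u),\qquad\varphi(x_v)-\kappa\sigma_v^2\geq\tfrac12\big(\varphi(x_w)+\varphi(x_u)\big).
$$
So some neighbor of $v$ has $\Delta\geq\Delta_v+\kappa\sigma_v^2$. Repeating this, we obtain an infinite self-avoiding path along which $\sum\sigma_v^2<\infty$, and hence $\ell_v\to\infty$. We show that almost surely there is no such ray.

Cut a ray leading away from the root into blocks of $j$ arcs. A \emph{turn} is an interior node of a block at which the orientation changes. Call a block \emph{short} if it has at least three turns, and none of its interior nodes starts or ends a directed path of $i$ arcs off the ray. A directed path through the second turn of a short block meets the ray only between the first and third turns. So this turn has $\ell_v\leq j+2i$.

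There are at most $2j^2$ orientations of a block with at most two turns. The subtrees off a given path are independent. Hence the expected number of descending paths from a given node that consist of $k$ blocks, none of them short, is at most
$$
\big(2j^2\theta^j+(2\theta)^j\cdot2j\theta^i\big)^k.
$$
Choose $j$ and then $i$ so that the base is less than $1$. Almost surely every ray then has infinitely many short blocks, and so $x=y$.

Reversing all arcs preserves the law of $\mathcal T_\theta$ and replaces the fixed point $x$ by $1-x$. This proves the symmetry of $\mu_0$.\qed

\subsection{Vertex Covers of the Core}
\label{sec:appcore}

We prove Lemma~\ref{lem:core}. Throughout, we use that the squared degrees of $G_n$ sum to $O(n)$ whp.

{\bf The law of the core}. By Lemma~\ref{lem:peel}, all but an arbitrarily small fraction of the secured players are secured in a bounded number of rounds. So the limit degree distribution of $K$ can be computed on the Poisson$(c)$ Galton--Watson tree.

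Working from the leaves, label a vertex \emph{free} if all its children are taken, and \emph{taken} if it has a free child. Call it \emph{open} if it receives no label after finitely many steps. The three types have probabilities $q_-$, $1-q_+$ and $q_+-q_-$. The root is secured exactly when it has a free child. Suppose it has none. If it has a single open child, then it secures that child. If it has two or more, they are exactly its unsecured neighbors.

Thus the fraction of each side that has degree $d\geq2$ in $K$ tends to $q_+e^{-\lambda}\lambda^d/d!$, where $\lambda=c(q_+-q_-)$. For $c<e$ this gives $|V(K)|=o(n)$. From now on let $c>e$. Then $k=|V(K)|=\Theta(n)$, and on both sides the degree law tends to the Poisson$(\lambda)$ law conditioned to be at least $2$. Denote this law by $(\pi_d)$ and its generating function by $\phi$.

Replacing $K$ by another bipartite graph with the same degrees changes neither $I_B$ nor $I_S$, since witnesses lie outside $K$ and the minimum degree stays at least $2$. So $K$ is uniform given its degrees. The corresponding configuration model is simple with probability bounded away from $0$ \cite{J14}, and we may work in that model.

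{\bf Small covers span few edges}. Fix $d\geq2$. Delete each vertex of degree $d$ independently with probability $\gamma$, and call the result $K_\gamma$. It converges locally to the unimodular Galton--Watson tree with generating function
$$
\phi_\gamma(s)=\frac{\phi(\tau+(1-\tau)s)-\gamma\pi_d(\tau+(1-\tau)s)^d}{1-\gamma\pi_d},\qquad\tau=\frac{\gamma d\pi_d}{\phi'(1)}.
$$
Write $\Lambda_\gamma$ for the function (\ref{equ:BLS}) of $\phi_\gamma$. We claim that $\max\Lambda_\gamma=o(\gamma)$ as $\gamma\to0$.

Put $h(t)=\phi'(1-t)/\phi'(1)=(e^{\lambda(1-t)}-1)/(e^\lambda-1)$. Then
$$
\Lambda_0'(t)=\phi''(1-t)\big(h(h(t))-t\big).
$$
The substitution $q=q_-+t(q_+-q_-)$ conjugates $h$ to $f$. So $\Lambda_0$ first strictly decreases and then strictly increases. It vanishes at $0$ and $1$, and is therefore negative in between. Since all degrees in $K$ are at least $2$, we have $\phi_\gamma(0)=O(\gamma^2)$ and $\phi_\gamma'(0)=O(\gamma)$. This gives $\Lambda_\gamma(0)=O(\gamma^2)$ and $\Lambda_\gamma(1)=O(\gamma^2)$. Thus the derivative in $\gamma$ vanishes at both maximizers of $\Lambda_0$. As $\Lambda_\gamma(t)$ is smooth in $(\gamma,t)$, the claim follows.

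Let $U$ be any vertex cover of $K$ with $|U|\leq k/2+\zeta n$, and let $u_d$ count its vertices of degree $d$. What remains of $U$ covers $K_\gamma$. So by (\ref{equ:BLS}), whp and for all such $U$ at once,
$$
\frac k2+\zeta n-\gamma u_d\geq\E(\nu(K_\gamma)\mid K)=\frac k2(1-\gamma\pi_d)(1-\max\Lambda_\gamma)+o(n).
$$
By taking $\gamma$ small and then $\zeta/\gamma$ small, we make $u_d-k\pi_d/2$ less than any prescribed multiple of $n$. We can do so for any finite set of degrees together, and the larger degrees carry an arbitrarily small fraction of the edges. Hence, for every $\zeta_1>0$, there is a $\zeta$ such that whp $\sum_ddu_d\leq|E(K)|+\zeta_1n$. Since $U$ covers every edge, at most $\zeta_1n$ edges have both ends in $U$.

{\bf The core has no small cut}. Suppose that $U$ also has at least $\epsilon n$ vertices on each side. Let $X$ consist of the buyers in $U$ and the sellers of $K$ outside $U$. The edges leaving $X$ are those with both ends in $U$, so there are at most $\zeta_1n$ of them. We show that whp no such $X$ exists if $\zeta_1$ is small in terms of $\epsilon$.

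Let $m=|E(K)|$, and let the buyers and the sellers of $X$ have total degrees $ym$ and $y'm$. Then $|y-y'|m\leq\zeta_1n$, and $y,y'$ are bounded away from $0$ and $1$ in terms of $\epsilon$. Put $A(y)=y^{-ym}(1-y)^{-(1-y)m}$. The number of sets of buyers of total degree $ym$ is at most
$$
A(y)^{1/2}\prod_b\big(y^{\deg(b)/2}+(1-y)^{\deg(b)/2}\big)\leq A(y)^{1/2}e^{-\kappa n}.
$$
Here $\kappa>0$ depends only on $c$ and $\epsilon$, because all degrees are at least $2$ and a positive fraction of them are at least $3$. The same bound holds for sellers, with $y'$ in place of $y$.

In the configuration model, a given $X$ is left by at most $\zeta_1n$ edges with probability at most
$$
(m+1)A(y)^{-1}\sum_{i\leq\zeta_1n}\binom mi .
$$
There are $O(n^2)$ values of $(y,y')$. For small $\zeta_1$, the expected number of such sets $X$ is therefore at most $e^{-\kappa n}$.\qed

\end{document}
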